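# Data-Driven Tube-Based Stochastic Predictive Control: A Short Stability Proof Under Candidate Feasibility, and a Counterexample Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerz et al. combine the fundamental lemma with a stochastic tube and a robust first-step constraint. They state that the closed loop is input-to-state stable (ISS) with respect to bounded disturbances and measurement noise. Their proof takes for granted that the shifted optimal plan is feasible at the nominal successor state. Under this premise, and their standing conditions on the data and the origin, we give a short proof of the theorem. It covers the same region of attraction and yields exponential decay with a linear gain. The disturbance is handled by one convexity inequality, with no continuity result and no ISS-Lyapunov theorem. The premise cannot be deleted: in an explicit example, the undisturbed closed loop has a second equilibrium inside the claimed region. Finally, if the lumped uncertainty set has the origin in its interior, a rescaled first-step constraint gives ISS on the same region without the premise.

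## I. INTRODUCTION

Willems' fundamental lemma [2] allows a predictive controller to replace its model by recorded data. Kerz, Teutsch, Brüdigam, Leibold and Wollherr [1] use it to control chance-constrained linear systems from noisy state measurements. Their main results are recursive feasibility [1, Thm. 1] and input-to-state stability [1, Thm. 2]. All references to [1] concern its arXiv version.

The stability proof in [1] combines the usual cost decrease along a shifted plan with four further tools:

- Lipschitz continuity of the solution and value of a parametric quadratic program [6];
- a transfer of Lyapunov functions from nominal to disturbed systems [6];
- the ISS-Lyapunov theorem [7];
- a transfer from measured to true states [8].

We show that convexity and the first-step constraint can replace all four.

#### Related work

First-step constraints for stochastic model predictive control (MPC) were proposed by Korda et al. [4]. Lorenzen et al. [5] combined them with a tube and a terminal cost. They stress that feasibility of the problem differs from feasibility of the shifted plan, and they bound the probability that a disturbance destroys the latter. In our counterexample it fails even without a disturbance.

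The shortest related ISS proofs that we know use the square root of the optimal cost. Liao-McPherson et al. [9] treat input constraints and derive Lipschitz continuity from a variational inequality. Belgioioso et al. [10] allow state constraints, take Lipschitz continuity from multiparametric programming [11], and obtain local ISS. We borrow the square root and its geometric decay from this line of work.

Convexity is a known source of robustness in linear MPC, through continuity of the optimal cost in the interior of the feasible set [12]. Our key inequality is the one behind the textbook proof that bounded convex functions are locally Lipschitz. We apply it directly along the disturbance, where the first-step constraint provides the necessary room. It therefore works up to the boundary of the feasible set.

#### Contribution

**As printed, [1, Thm. 2] is false**, so we do not prove it in that form. The paragraphs preceding [1, Lemma 7] call the shifted plan feasible, but this does not follow from the design. Under the standing Assumptions 1–3 below, we prove three results.

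1. If the shifted plan is feasible, as the proof in [1] requires, the closed loop is exponentially ISS on the whole claimed region (Theorem 2).
2. Without that premise, the closed loop need not be ISS (Proposition 1).
3. If the lumped uncertainty set has the origin in its interior, a modified controller is exponentially ISS on the same region without that premise (Theorem 3).

We define the invariant set by the recursion of [5], which differs slightly from the one printed in [1]. Both give the same controller and region whenever the feasibility claim of [1] holds (see the Appendix). The counterexample applies to both.

#### Outline

Sections II and III describe the problem and the controller. Section IV proves feasibility and stability. Section V treats the case of an infeasible candidate, and Section VI concludes.

### NOTATION

The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference, and $z+\mathcal W=\{z\}\oplus\mathcal W$. Polytopes are bounded. We write $\|x\|_S^2=x^\top Sx$. For vectors in the state space, $\|x\|$ means $\|x\|_Q$, where $Q$ is the state weight of the cost.

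## II. PROBLEM SETUP

The plant is

$$x_{k+1}=Ax_k+Bu_k+Ed_k,\qquad \hat x_k=x_k+\mu_k, \tag{1}$$

with $x_k\in\mathbb R^n$ and with $(A,B)$ and $(A,E)$ controllable. Only $\hat x_k$ is measured online. Inputs are restricted to a polytope $\mathcal U$, and states should lie in a polytope $\mathcal X$ with probability at least $p$. The prediction horizon is $L\ge1$.

### A. Available data

**Assumption 1.** An exact record of inputs, disturbances and states is available. Its joint input $(u,d)$ is persistently exciting of order $L+n+1$, that is, the block Hankel matrix of that depth has full row rank.

**Assumption 2.** The uncertainties satisfy $d_k\in\mathcal D$ and $\mu_k\in\mathcal M$, where $\mathcal D$ and $\mathcal M$ are polytopes containing the origin.

As in [1] and [8], we collect the uncertainty in

$$w_k=Ed_k-A\mu_k+\mu_{k+1}\ \in\ \mathcal W:=E\mathcal D\oplus(-A\mathcal M)\oplus\mathcal M .$$

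Note that $0\in\mathcal W$.

### B. Desired properties

Put $\delta_k=\max_{j\le k}\|(d_j,\mu_j)\|_2$.

**Definition 1.** Let $\mathcal X_0$ be closed and robustly invariant for the closed loop, with the origin in its interior. The closed loop is *ISS on $\mathcal X_0$* if there are $\beta\in\mathscr{KL}$ and $\gamma\in\mathscr K$ such that

$$\|x_k\|\le\beta(\|x_0\|,k)+\gamma(\delta_k)$$

for all $k$, all $x_0\in\mathcal X_0$ and all uncertainty sequences allowed by Assumption 2. It is *exponentially ISS* if $\gamma$ can be taken linear and $\beta(a,k)=c\rho^ka$ with $0<\rho<1$.

## III. DATA-DRIVEN STOCHASTIC MPC

### A. Data-driven predictions

The following published result is needed only to interpret the data-based constraints.

**Lemma 1 (Fundamental lemma [2], [3]).** *Under Assumption 1, the windows of length $L+1$ of the record span the space of all input-disturbance-state trajectories of (1) of that length.*

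Hence the Hankel constraint of [1], with zero disturbance and $u_l=Kz_l+v_l$, is equivalent to $z_{l+1}=Az_l+Bu_l$. Likewise, each set computed from data in [1] equals its model-based counterpart. We may therefore use $A$, $B$ and $E$ in the analysis.

For weights $Q,R\succ0$, let $K$ be the LQR gain, $P\succ0$ the Riccati solution, and $A_K=A+BK$. Then

$$\|z\|_P^2=\|z\|^2+\|Kz\|_R^2+\|A_Kz\|_P^2 . \tag{2}$$

### B. Tightened constraints

Let $e_0=0$ and $e_{l+1}=A_Ke_l+Ed_l$. Tightening $\{G\xi\le g\}$ against a random vector $e$ means replacing $g$ by the largest $\eta$ with $\Pr(Ge\le g-\eta)\ge p$, or by a sample approximation of it. The controller uses three kinds of sets:

- $\hat{\mathcal Z}_l$ is $\mathcal X$, tightened against $e_l$ and then reduced by $\ominus A^l\mathcal M$.
- $\hat{\mathcal U}_l$ is $\mathcal U$, tightened against $Ke_l$ and then reduced by $\ominus KA^l\mathcal M$.
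- $\hat{\mathcal Z}_{\rm f}$ is $\mathcal X_{\rm f}$, tightened against $e_L$ and then reduced by $\ominus A^L\mathcal M$.

Here $\mathcal X_{\rm f}$ is a polytope that is robustly invariant under $u=K\hat x$, with $A_K\mathcal X_{\rm f}\subseteq\hat{\mathcal Z}_1$ and $K\mathcal X_{\rm f}\subseteq\hat{\mathcal U}_0$. The proofs of our theorems use only that the tightened sets are compact and convex.

### C. The optimal control problem

A *plan* is a vector $\pi=(u_0,z_1,u_1,z_2,\dots,u_{L-1},z_L)$. It is *admissible for $y$* if, with $z_0=y$,

$$z_{l+1}=Az_l+Bu_l,\quad u_l\in\hat{\mathcal U}_l,\quad z_{l+1}\in\hat{\mathcal Z}_{l+1}\quad(0\le l<L),\qquad z_L\in\hat{\mathcal Z}_{\rm f}.$$

Let $\mathcal C^0$ be the set of points that have an admissible plan. Following [5], define

$$\mathcal C^{i+1}=\{y\in\mathcal C^i:\ y\text{ has an admissible plan with }z_1+\mathcal W\subseteq\mathcal C^i\},\qquad \mathcal C=\bigcap_{i\ge0}\mathcal C^i. \tag{3}$$

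An admissible plan is *feasible* if it also meets the first-step constraint

$$z_1+\mathcal W\subseteq\mathcal C. \tag{4}$$

The cost of a plan is $\|y\|^2+\|\pi\|_J^2$, where $\|\cdot\|_J$ is the norm given by

$$\|\pi\|_J^2=\sum_{l=0}^{L-1}\|u_l\|_R^2+\sum_{l=1}^{L-1}\|z_l\|^2+\|z_L\|_P^2 .$$

At time $k$, the controller minimizes this cost over the feasible plans for $y=\hat x_k$ and applies the first input. The minimizer is unique by strict convexity. The region of attraction claimed in [1] is

$$\mathcal X_0=\mathcal C\ominus\mathcal M\subseteq\mathcal C .$$

**Assumption 3.** The origin is interior to $\mathcal X_0$, and the zero plan is feasible for $y=0$.

Both conditions are present in [1]. The first belongs to its definition of ISS. The second is the statement, used in its Lemma 7, that the optimal cost vanishes at the origin.

## IV. RECURSIVE FEASIBILITY AND CLOSED-LOOP STABILITY

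### A. Recursive Feasibility

The argument in this subsection is standard [4], [5].

**Lemma 2.** *(a) The set $\mathcal C$ is closed and convex, and it consists exactly of the points that have a feasible plan.*

*(b) If every point of a set $\mathcal S$ has an admissible plan with $z_1+\mathcal W\subseteq\mathcal S$, then $\mathcal S\subseteq\mathcal C$.*

*Proof.* The admissible pairs $(y,\pi)$ form a closed convex set in which $\pi$ is bounded. By induction, every $\mathcal C^i$ is closed and convex, and hence so is $\mathcal C$.

For $y\in\mathcal C$, the admissible plans with $z_1+\mathcal W\subseteq\mathcal C^i$ form a decreasing sequence of nonempty compact sets. Any plan in their intersection is feasible. Conversely, a point with a feasible plan lies in every $\mathcal C^i$ by induction. The same induction gives $\mathcal S\subseteq\mathcal C^i$ in (b). ∎

**Theorem 1 (Recursive feasibility).** *Let Assumptions 1 and 2 hold, let $x_0\in\mathcal X_0$, and let the controller always apply the first input of some feasible plan. Then $x_k\in\mathcal X_0$ and $\hat x_k\in\mathcal C$ for all $k$. In particular, a feasible plan always exists.*

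*Proof.* If $x_k\in\mathcal X_0$, then $\hat x_k\in\mathcal C$, and Lemma 2 provides a feasible plan. With $z_1$ the first state of the chosen plan, (1) gives

$$x_{k+1}=z_1+Ed_k-A\mu_k,\qquad \hat x_{k+1}=z_1+w_k. \tag{5}$$

Thus $x_{k+1}+\mathcal M\subseteq z_1+\mathcal W\subseteq\mathcal C$, which means $x_{k+1}\in\mathcal X_0$. ∎

### B. Input-to-State Stability

We now state the premise that [1] uses without proof.

**Assumption 4 (Candidate feasibility).** For every $y\in\mathcal C$ with optimal plan $\pi$, the shifted plan

$$\tilde\pi=(u_1,z_2,\dots,u_{L-1},z_L,Kz_L,A_Kz_L)$$

is feasible for $z_1$.

This assumption concerns only the undisturbed successor $z_1$.

**Theorem 2 (ISS of the closed loop).** *Under Assumptions 1–4, the closed loop is exponentially ISS on $\mathcal X_0$.*

*Proof.* The set $\mathcal X_0$ is closed, and it is robustly invariant by Theorem 1. For $y\in\mathcal C$, put

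$$V(y)=\min\{\|\pi\|_J:\ \pi\text{ is feasible for }y\}.$$

The feasible pairs $(y,\pi)$ form a convex set, so $V$ is convex. Plans are bounded, so $0\le V\le b$ for some $b>0$. By Assumption 3, $V(0)=0$ and $\mathcal C$ contains a ball $\{\|y\|\le r\}$ with $r>0$.

*Step 1: Upper bound.* If $\|y\|\le r$, write $y=ty'$ with $t=\|y\|/r$ and $\|y'\|=r$. Convexity gives $V(y)\le tb$. For larger $y$, use $V\le b$. In both cases,

$$V(y)\le (b/r)\,\|y\|. \tag{6}$$

*Step 2: Nominal decay.* Let $\pi$ be optimal for $y$. By (2),

$$\|\tilde\pi\|_J^2=\|\pi\|_J^2-\|u_0\|_R^2-\|z_1\|^2 .$$

Assumption 4 therefore gives $V(z_1)^2+\|z_1\|^2\le V(y)^2$. Since $\|z_1\|\ge(r/b)V(z_1)$ by (6), we obtain

$$\|z_1\|\le V(y),\qquad V(z_1)\le\rho V(y), \tag{7}$$

with $\rho=b/\sqrt{b^2+r^2}<1$.

*Step 3: Uncertainty.* Describe $\mathcal D\times\mathcal M$ by finitely many inequalities with unit normals. Their right-hand sides are nonnegative. Let $s$ be the smallest positive one, or $s=1$ if there is none.

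Fix $k$ and put $t=\min\{1,\delta_k/s\}$. For $j\le k$, the pair $(d_j,\mu_j)$ satisfies each inequality with its right-hand side multiplied by $t$, so it lies in $t(\mathcal D\times\mathcal M)$. Hence $w_j=tw_j'$ with $w_j'\in\mathcal W$ for all $j<k$.

Let $z_1$ be the first state planned at time $j<k$. By (5),

$$\hat x_{j+1}=(1-t)\,z_1+t\,(z_1+w_j').$$

Both $z_1$ and $z_1+w_j'$ lie in $\mathcal C$, by the first-step constraint (4). Convexity and (7) give

$$V(\hat x_{j+1})\le\rho V(\hat x_j)+tb .$$

Iterating, $V(\hat x_k)\le\rho^kV(\hat x_0)+tb/(1-\rho)$. Finally, (5) and (7) give $\|x_{k+1}\|\le V(\hat x_k)+\|Ed_k-A\mu_k\|$. With (6), this becomes

$$\|x_{k+1}\|\le\frac br\,\rho^k\|x_0\|+\frac br\,\|\mu_0\|+\frac{b\,\delta_k}{s(1-\rho)}+\|Ed_k-A\mu_k\| .$$

The last three terms are bounded by a constant times $\delta_k$. ∎

**Remark 1.** The proof does not require $\mathcal C$ to be bounded or polyhedral, nor $\mathcal W$ to have an interior.

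**Remark 2.** Assumption 4 holds if the linear map $(y,\pi)\mapsto(z_1,\tilde\pi)$ sends the set of feasible pairs into itself. When $\mathcal C$ is a polyhedron, finitely many linear programs decide this inclusion.

## V. ON THE CASE OF AN INFEASIBLE CANDIDATE

Constraint (4) restricts $z_1$, whereas the shifted plan needs the same restriction on $z_2$. A controller can therefore plan to violate it at the second step, and then postpone that step forever.

### A. A Counterexample

**Proposition 1.** *There is an instance that satisfies Assumptions 1–3, with compact $\mathcal C$, whose undisturbed closed loop has a nonzero equilibrium in the interior of $\mathcal X_0$. This closed loop is not ISS on $\mathcal X_0$.*

*Proof.* For $\xi\in\mathbb R^5$ and $\nu\in\mathbb R^2$, let

$$A\xi+B\nu=(\xi_2,\ \xi_3,\ \xi_1+\nu_1,\ \xi_5,\ \xi_4+\nu_2),\qquad E=I_5 .$$

The plant consists of two cyclic shift registers, each with its own input. It is controllable, and $A$ is invertible. Take any data as in Assumption 1. Define

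$$q(\xi)=6\xi_1-\xi_2-\xi_4,\qquad h(\xi)=6\xi_2-\xi_3-\xi_5,$$

so that $q(A\xi+B\nu)=h(\xi)$. Choose

$$\mathcal X=\{|q(\xi)|\le6,\ \|\xi\|_\infty\le8\},\quad \mathcal U=[-20,20]^2,\quad \mathcal D=[-\tfrac14,\tfrac14]^5,\quad \mathcal M=\{0\},$$

together with $L=3$, $p=0.9$, $Q=\operatorname{diag}(1,4,4,1,8)$ and $R=4I_2$. Then $\mathcal W=\mathcal D$ and $\mathcal X_0=\mathcal C$. The set $\mathcal C$ is compact, because $A\mathcal C\subseteq\hat{\mathcal Z}_1\oplus(-B\hat{\mathcal U}_0)$ and $A$ is invertible.

Let the $d_k$ be independent, equal to zero with probability $0.99$, and uniform on $\mathcal D$ otherwise.

*Terminal ingredients.* Put $P=\operatorname{diag}(4,8,12,4,12)$ and $K\xi=-\frac34(\xi_1,\xi_4)$. Expanding the squares gives

$$\|\xi\|^2+\|\nu\|_R^2+\|A\xi+B\nu\|_P^2=\|\xi\|_P^2+16\|\nu-K\xi\|_2^2 . \tag{8}$$

So $P$ is the Riccati solution and $K$ is the LQR gain, with $A_K\xi=(\xi_2,\xi_3,\xi_1/4,\xi_5,\xi_4/4)$.

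Let $\mathcal X_{\rm f}$ be the centered box with half-widths $(1,\frac34,\frac12,1,\frac12)$. Then $A_K\mathcal X_{\rm f}\oplus\mathcal D\subseteq\mathcal X_{\rm f}$ and $K\mathcal X_{\rm f}\subseteq\mathcal U$. Also $A_K\mathcal X_{\rm f}\subseteq\mathcal X$, because $|h|\le\frac{11}2$ on $\mathcal X_{\rm f}$.

*Tightened sets.* For $l\le3$ we have $\Pr(e_l=0)\ge0.99^3>p$. The offset $g-\eta=0$ is therefore allowed. No offset with a negative component is allowed, since every event of probability $0.9$ meets $\{e_l=0\}$. Thus

$$\hat{\mathcal Z}_l=\mathcal X,\qquad\hat{\mathcal U}_l=\mathcal U,\qquad\hat{\mathcal Z}_{\rm f}=\mathcal X_{\rm f}.$$

Empirical $0.9$-quantiles give the same sets if more than 90% of the sampled sequences are zero.

*Outer bound on $\mathcal C$.* An admissible plan for $y$ has $h(y)=q(z_1)\le6$. Hence $h\le6$ on $\mathcal C^0\supseteq\mathcal C$. The maximum of $h$ on $\mathcal D$ is $2$, so (4) forces

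$$h(z_1)\le4. \tag{9}$$

*Inner bound on $\mathcal C$.* Let

$$\mathcal S=\{\xi:\ \|\xi\|_\infty\le9,\ \ |\xi_2|\le8,\ \ |\xi_5|\le8,\ \ |\xi_3|\le\tfrac54,\ \ |h(\xi)|\le6\}.$$

From $\xi\in\mathcal S$, apply the inputs $(-\xi_1,\,6\xi_3-\xi_4)$, $(-\xi_2,-\xi_5)$ and $(-\xi_3,-6\xi_3)$. They lie in $\mathcal U$ and produce

$$z_1=(\xi_2,\xi_3,0,\xi_5,6\xi_3),\qquad z_2=(\xi_3,0,0,6\xi_3,0),\qquad z_3=0 .$$

All entries have modulus at most $8$. Moreover, $q(z_1)=h(\xi)$ and $q(z_2)=h(z_1)=0$. The plan is therefore admissible.

On $z_1+\mathcal D$ we have $|h|\le2$, and the five coordinates are bounded in modulus by $\frac{33}4,\frac32,\frac14,\frac{33}4,\frac{31}4$. So $z_1+\mathcal D\subseteq\mathcal S$, and Lemma 2(b) gives $\mathcal S\subseteq\mathcal C$.

Let $\mathbf 1=(1,1,1,1,1)$, for which $h(\mathbf 1)=4$. Both $\mathcal D$ and $\mathbf 1+\mathcal D$ lie in $\mathcal S$. Hence Assumption 3 holds, and $\mathbf 1$ is interior to $\mathcal X_0$.

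*The optimal plan at $\mathbf 1$.* By (8), the cost equals

$$\|\mathbf 1\|_P^2+16\sum_{l=0}^2\|u_l-Kz_l\|_2^2 .$$

For $u_0=\nu$ we have $h(z_1)=4-\nu_1-\nu_2$, so (9) requires $\nu_1+\nu_2\ge0$. The unique point of this half-plane closest to $K\mathbf 1=(-\frac34,-\frac34)$ is $\nu=0$. The plan $u_0=0$, $u_1=Kz_1$, $u_2=Kz_2$ is therefore optimal, provided it is feasible.

Its inputs lie in $\mathcal U$, and its states are

$$z_1=\mathbf 1,\qquad z_2=(1,1,\tfrac14,1,\tfrac14),\qquad z_3=(1,\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$

Their $q$-values are $4$, $4$ and $\frac{11}2$, so they lie in $\mathcal X$. Also $z_3\in\mathcal X_{\rm f}$ and $z_1+\mathcal D\subseteq\mathcal C$. The plan is feasible.

The controller thus applies $u=0$ at $\mathbf 1$. Since $A\mathbf 1=\mathbf 1$, the undisturbed trajectory from $x_0=\mathbf 1$ is constant, which contradicts Definition 1. ∎

In this example the tube sets do not vary along the horizon, and the terminal set is invariant. The shifted plan violates only the first-step constraint, because $h(z_2)=\frac{11}2>4$. Nesting the tube sets, as suggested in [1, Remark 4], therefore does not close the gap.

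### B. A Rescaled First-Step Constraint

Assumption 4 can be avoided by changing the controller. We adapt the decay constraint of Grammatico and Pannocchia [13, Sec. 3.2], which rests on the theory of contractive sets [14]. Here the robustness margin in (4) supplies the contraction rate.

Let

$$g(y)=\inf\{t>0:\ y\in t\mathcal C\},\qquad \mathcal F=\hat{\mathcal Z}_1\cap(\mathcal C\ominus\mathcal W).$$

Under Assumption 3, the gauge $g$ is finite, convex and positively homogeneous, with $g\le1$ on $\mathcal C$. The set $\mathcal F$ is compact and convex and contains the origin. For $y\in\mathcal C$, replace (4) by the stronger constraint

$$z_1\in g(y)\,\mathcal F. \tag{10}$$

**Theorem 3 (ISS without candidate feasibility).** *Let Assumptions 1–3 hold, and let the origin be interior to $\mathcal W$, as is the case when it is interior to $\mathcal M$. Then the problem with constraint (10) is feasible for every $y\in\mathcal C$. The resulting closed loop is exponentially ISS on $\mathcal X_0$.*

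*Proof.* Let $y\in\mathcal C$ and $t=g(y)$. If $t>0$, then $y/t\in\mathcal C$ has a feasible plan $\pi$. The plan $t\pi$ is a convex combination of $\pi$ and the zero plan. It is therefore feasible for $y$, and it satisfies (10).

If $t=0$, the whole ray through $y$ lies in $\mathcal C$. Since $A\mathcal C\subseteq\hat{\mathcal Z}_1\oplus(-B\hat{\mathcal U}_0)$ is bounded, $Ay=0$, and the zero plan serves. As (10) implies (4), Theorem 1 applies to the modified controller.

Choose $b,\varepsilon>0$ such that $\|z\|\le b$ on $\mathcal F$ and $\{\|w\|\le\varepsilon\}\subseteq\mathcal W$. For $z\in\mathcal F$,

$$(1+\varepsilon/b)\,z\in z+\mathcal W\subseteq\mathcal C,$$

so $g(z)\le\rho:=b/(b+\varepsilon)$.

The function $V=bg$ is convex, vanishes at the origin, and takes values in $[0,b]$ on $\mathcal C$. By (10), it satisfies (7) with this $\rho$. Steps 1 and 3 in the proof of Theorem 2 use no other property of $V$, so they apply unchanged. ∎

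If $\mathcal C$ is a polyhedron, the modified problem is still a quadratic program, and (10) only scales right-hand sides. Its input may differ from that of [1], even near the origin.

## VI. CONCLUSION

The first-step constraint places every disturbed successor on a segment inside the feasible set. Along that segment, convexity turns nominal decay into exponential ISS. This proves the stability theorem of [1] under the candidate feasibility on which its original proof relies. Without that premise the theorem fails. When the origin is interior to $\mathcal W$, rescaling the first-step constraint recovers the conclusion on the same region.

## APPENDIX: THE TWO RECURSIONS

The recursion printed in [1] starts from the same set $\mathcal C^0$. Unlike (3), it asks only for some $u\in\hat{\mathcal U}_0$ with $Ay+Bu+\mathcal W$ inside the previous iterate. This input need not begin an admissible plan. Denote the limit by $\tilde{\mathcal C}$. Induction gives

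$$\mathcal C\subseteq\tilde{\mathcal C}\subseteq\mathcal C^0 .$$

The proof of Proposition 1 uses only the bounds $\mathcal S\subseteq\mathcal C\subseteq\mathcal C^0$ on the invariant set. The counterexample therefore also holds for $\tilde{\mathcal C}$.

Now suppose, as [1, Thm. 1] asserts, that the problem built from $\tilde{\mathcal C}$ is feasible for every measurement of every state in $\tilde{\mathcal C}\ominus\mathcal M$. These measurements form the set $\mathcal Y=(\tilde{\mathcal C}\ominus\mathcal M)\oplus\mathcal M$. The constraint $z_1+\mathcal W\subseteq\tilde{\mathcal C}$ is equivalent to

$$z_1+\big(E\mathcal D\oplus(-A\mathcal M)\big)\subseteq\tilde{\mathcal C}\ominus\mathcal M, \tag{11}$$

and hence implies $z_1+\mathcal W\subseteq\mathcal Y$. Lemma 2(b) gives $\mathcal Y\subseteq\mathcal C$, that is, $\tilde{\mathcal C}\ominus\mathcal M\subseteq\mathcal C\ominus\mathcal M$. The reverse inclusion follows from $\mathcal C\subseteq\tilde{\mathcal C}$.

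The two regions of attraction therefore coincide. By (11), so do the two first-step constraints, and hence the two controllers.

## REFERENCES

[1] S. Kerz, J. Teutsch, T. Brüdigam, M. Leibold, and D. Wollherr, "Data-driven tube-based stochastic predictive control," arXiv:2112.04439. Journal version: *IEEE Open J. Control Syst.*, 2023, doi:10.1109/OJCSYS.2023.3291596.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[4] M. Korda, R. Gondhalekar, J. Cigler, and F. Oldewurtel, "Strongly feasible stochastic model predictive control," in *Proc. IEEE CDC-ECC*, 2011.

[5] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1511.03488.

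[6] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[7] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, 2001.

[8] B. J. P. Roset, W. P. M. H. Heemels, M. Lazar, and H. Nijmeijer, "On robustness of constrained discrete-time systems to state measurement errors," *Automatica*, vol. 44, 2008.

[9] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294.

[10] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, N. Pelzmann, J. Lygeros, and F. Dörfler, "Stability and robustness of distributed suboptimal model predictive control," arXiv:2211.07341.

[11] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

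[12] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, 2004.

[13] S. Grammatico and G. Pannocchia, "Linear model predictive control based on polyhedral control Lyapunov functions: theory and applications," arXiv:1208.2429.

[14] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.
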